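# Sharp Iteration Complexity of the Hybrid PRP-LS-FR-CD Projection Method for Strongly Monotone Equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Muangchoo and Phiangsungnoen proposed a projection method for monotone equations whose conjugate gradient parameter has four weights, and proved convergence without a rate. We determine its worst-case iteration count on strongly monotone Lipschitz equations, up to factors independent of the weights, the dimension, the initial residual bound $R$ and the tolerance $\varepsilon\le R/16$. The line search and relaxation parameters and the constants of the problem class are held fixed. The lower bounds require a sufficiently small modulus and a sufficiently large Lipschitz constant. The LS and CD instances need $\Theta(\log(R/\varepsilon))$ iterations. The PRP and FR instances, as published with an unsquared norm in the denominator, need $\Theta(\sqrt R+\log(R/\varepsilon))$ and $\Theta(R+\log(R/\varepsilon))$, already on unconstrained equations in two variables. If that norm is squared, the cost is proportional to one plus the normalized FR weight plus the square root of the normalized PRP weight. For monotone equations with a global error bound, we obtain matching bounds whenever the PRP weight does not exceed the FR weight.

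*Mathematics Subject Classification.* 65K05, 47H05, 90C56, 90C60.

*Key words and phrases.* Monotone equations, conjugate gradient, projection method, iteration complexity, lower bound.

## 1. INTRODUCTION

Let $H:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous, and suppose that it has a zero in a closed convex set $\mathcal A$. We study the cost of solving

$$H(y)=0,\qquad y\in\mathcal A. \tag{1.1}$$

Many derivative-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter [12] with a conjugate gradient (CG) direction. The method HYBRIDSCG of Muangchoo and Phiangsungnoen [7] uses the parameter

$$\beta_k=\frac{\omega_1H_k^T(H_k-H_{k-1})+\omega_2\|H_k\|^2}{\omega_3\|H_{k-1}\|-\omega_4d_{k-1}^TH_{k-1}}. \tag{1.2}$$

Four choices of the weights are presented there as the Polak–Ribière–Polyak (PRP), Liu–Storey (LS), Fletcher–Reeves (FR) and conjugate descent (CD) methods. The proof of [7, Theorem 3.4] gives convergence when $\omega_4>0$, with no rate. We ask for the best rate that can be added to this theorem, and for its dependence on the weights.

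The orthogonalized direction in [7] goes back to Zhang, Zhou and Li [14] and Cheng [1]. Papp and Rapajić [9] studied FR-type directions for monotone equations. Linear rates under error bounds are known for related projection methods, see Wang, Wang and Xu [13] and Liu and Feng [6]. A standard tool in this area is an estimate $\|d_k\|\le C\|H_k\|$; a recent example is [4, Lemma 8].

In minimization, Powell [10] observed that FR can take long sequences of tiny steps, whereas PRP recovers after a tiny step. Gilbert and Nocedal [3] formalized this recovery. Das Gupta et al. [2] gave worst-case bounds and examples for both methods with exact line search. We know of no earlier bounds that are sharp in the weights of a hybrid projection method.

Our answer is expressed through

$$\Phi(r)=1+\sqrt{\frac{\omega_1r}{\omega_3+\omega_4r}}+\frac{\omega_2r}{\omega_3+\omega_4r},\qquad I_q=\int_\varepsilon^R\Phi(r)^q\,\frac{dr}{r}. \tag{1.3}$$

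Suppose that the residual is to be reduced from at most $R$ to $\varepsilon\le R/16$.

- On $m$-strongly monotone, $L$-Lipschitz equations, the worst-case iteration count is $\Theta(I_1)$ for all nonnegative weights with $\omega_3+\omega_4>0$.
- On monotone, $L$-Lipschitz equations with a global error bound of modulus $m$, it is $O(I_2)$. It is $\Theta(I_2)$ if $\omega_1\le\omega_2$.

The implied constants depend only on $m$, $L$ and the line search and relaxation parameters. The upper bounds hold for all $0<m\le L$. The lower bounds hold for $m\le m_0$ and $L\ge L_0$, where $m_0$ and $L_0$ depend only on those parameters.

The unsquared norm in (1.2) may be a misprint. Our results cover both readings, because squaring it gives another member of the same family (Remark 2.1).

The upper bounds rest on the fact that a very poor direction is followed by a better one. The lower bounds must therefore prevent poor and good directions from alternating. We do this with operators that become steep at a chosen distance from the iterates. The line search then keeps every direction at the same intermediate quality.

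Section 2 recalls the method. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 treats the four named instances.

**Notation.** The norm is Euclidean, $P_{\mathcal A}$ is the projection onto $\mathcal A$, and $x_+=\max\{x,0\}$. The coordinates of a vector $z$ are $z^{(1)},z^{(2)},\dots$. We write $H_k=H(y_k)$, $h_k=\|H_k\|$ and $\Phi_k=\Phi(h_k)$.

## 2. HYBRID PRP-LS-FR-CD AND ITS WEIGHTS

Fix $t>0$, $\sigma>0$, $0<\mu<1$ and $0<\theta<2$. The weights $\omega=(\omega_1,\dots,\omega_4)$ are nonnegative, with $\omega_3+\omega_4>0$. The instances named in [7] are

- PRP: $\omega=(1,0,1,0)$;
- LS: $\omega=(1,0,0,1)$;
- FR: $\omega=(0,1,1,0)$;
- CD: $\omega=(0,1,0,1)$.

Let $Q_k=I-H_kH_k^T/h_k^2$ and $s_k=\alpha_kd_k$. The direction of [7, (2.5) and (2.7)] can be written as

$$d_0=-H_0,\qquad d_k=-H_k+\beta_kQ_ks_{k-1}\quad(k\ge1). \tag{2.1}$$

Put $\rho_k=\|d_k\|/h_k$. Then $\rho_0=1$ and

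$$H_k^Td_k=-h_k^2,\qquad \rho_{k+1}^2=1+\frac{\beta_{k+1}^2\|Q_{k+1}s_k\|^2}{h_{k+1}^2}. \tag{2.2}$$

Define $a(r)=\omega_1r/(\omega_3+\omega_4r)$ and $b(r)=\omega_2r/(\omega_3+\omega_4r)$, so that $\Phi=1+\sqrt a+b$. By (1.2) and (2.2),

$$\beta_{k+1}=\frac{a(h_k)H_{k+1}^T(H_{k+1}-H_k)+b(h_k)h_{k+1}^2}{h_k^2}. \tag{2.3}$$

We shall often use that

$$\Phi(r)\text{ is nondecreasing and }\Phi(r)/r\text{ is nonincreasing}. \tag{2.4}$$

**Remark 2.1.** By (2.2), replacing $\|H_{k-1}\|$ with $\|H_{k-1}\|^2$ in (1.2) is the same as using the weights $(\omega_1,\omega_2,0,\omega_3+\omega_4)$.

Let $0<m\le L$, and let $Sol(\mathcal A,H)$ be the solution set of (1.1).

**Assumption 2.1.** *$H$ is monotone and $L$-Lipschitz on $\mathbf R^n$, and $Sol(\mathcal A,H)\neq\emptyset$.*

**Assumption 2.2.** *$(H(y)-H(z))^T(y-z)\ge m\|y-z\|^2$ for all $y,z\in\mathbf R^n$.*

**Assumption 2.3.** *$\|H(y)\|\ge m\operatorname{dist}(y,Sol(\mathcal A,H))$ for all $y\in\mathcal A$.*

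The class $\mathcal P_1(m,L)$ consists of the problems, in any dimension, that satisfy Assumptions 2.1 and 2.2. The larger class $\mathcal P_2(m,L)$ is defined by Assumptions 2.1 and 2.3.

**Algorithm 1: HYBRIDSCG [7]**

**Input.** A point $y_0\in\mathcal A$ and a tolerance $\varepsilon>0$. Set $k=0$.

**Step 1.** Stop if $h_k\le\varepsilon$.

**Step 2.** Form $d_k$ by (1.2) and (2.1).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{t,t\mu,t\mu^2,\dots\}$ such that

$$-H(y_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2, \tag{2.5}$$

and set $\gamma_k=y_k+\alpha_kd_k$.

**Step 4.** Stop if $\gamma_k\in\mathcal A$ and $\|H(\gamma_k)\|\le\varepsilon$. Otherwise set

$$y_{k+1}=P_{\mathcal A}[y_k-\theta\varphi_kH(\gamma_k)],\qquad \varphi_k=\frac{H(\gamma_k)^T(y_k-\gamma_k)}{\|H(\gamma_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

For $q\in\{1,2\}$, let $N_q(R,\varepsilon)$ be the supremum of the stopping index over all problems in $\mathcal P_q(m,L)$ and all $y_0\in\mathcal A$ with $h_0\le R$. Throughout, $R\ge16\varepsilon$.

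## 3. THEORETICAL RESULTS

In this section, $c$ and $C$ are positive constants that depend only on $t,\mu,\sigma,\theta,m,L$. Their values may change between occurrences.

For a trial step $s=\alpha d_k$ with $\alpha>0$, define

$$\lambda_k(s)=\frac{(H(y_k+s)-H_k)^Ts}{\|s\|^2}\in[0,L].$$

By (2.2), we have $-H(y_k+s)^Ts=\alpha h_k^2-\lambda_k(s)\|s\|^2$. Hence (2.5) is equivalent to each of

$$\alpha\rho_k^2(\sigma+\lambda_k(s))\le1,\qquad (\sigma+\lambda_k(s))\rho_k\|s\|\le h_k. \tag{3.1}$$

Put $\ell_k=\varphi_k\|H(\gamma_k)\|$. Then $\ell_k\le\|s_k\|$ and $\|y_{k+1}-y_k\|\le\theta\ell_k$.

**Lemma 3.1.** *Under Assumption 2.1, every completed iteration satisfies*

(i) $\min\{t,\mu/(L+\sigma)\}\le\alpha_k\rho_k^2\le1/\sigma$;

(ii) $\sigma\|s_k\|^2\le\varphi_k\|H(\gamma_k)\|^2\le\alpha_kh_k^2$;

(iii) $\varphi_k\ge c\rho_k^{-2}$ *and* $ch_k\rho_k^{-2}\le\ell_k\le Ch_k\rho_k^{-2}$.

*Proof.* Part (i) follows from (3.1), since either $\alpha_k=t$ or $\alpha_k/\mu$ was rejected. Part (ii) follows from (2.5) and $\lambda_k\ge0$, because its middle term equals $-H(\gamma_k)^Ts_k$.

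By (i),

$$ch_k/\rho_k\le\|s_k\|\le h_k/(\sigma\rho_k). \tag{3.2}$$

Thus $\|H(\gamma_k)\|\le(1+L/\sigma)h_k$, and (ii) gives both lower bounds in (iii).

If $L\|s_k\|\le h_k/2$, then $\|H(\gamma_k)\|\ge h_k/2$, so $\ell_k\le2\alpha_kh_k$ by (ii). Otherwise $\ell_k\le\|s_k\|\le2L\|s_k\|^2/h_k$. In both cases $\ell_k\le Ch_k\rho_k^{-2}$. □

**Lemma 3.2.** *Under Assumption 2.1, if iterations $k$ and $k+1$ are completed, then*

$$\min\{\rho_k^2,\rho_{k+1}^2\}\le C\Phi_k.$$

*Proof.* Lemma 3.1(iii) gives $\|H_{k+1}-H_k\|\le Ch_k\rho_k^{-2}$, and in particular $h_{k+1}\le Ch_k$. By (2.2), (2.3) and (3.2),

$$\rho_{k+1}\le1+\frac{|\beta_{k+1}|\,\|s_k\|}{h_{k+1}}\le1+C\left(\frac{a(h_k)}{\rho_k^3}+\frac{b(h_k)}{\rho_k}\right).$$

Since $a\le\Phi^2$ and $b\le\Phi$, the inequality $\rho_k^2\ge\Phi_k$ implies $\rho_{k+1}\le C\sqrt{\Phi_k}$. □

**Lemma 3.3.** *For a problem in $\mathcal P_q(m,L)$, put $r_k=L\operatorname{dist}(y_k,Sol(\mathcal A,H))$. Then $h_k\le r_k\le Lh_k/m$, and every completed iteration satisfies*

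$$r_{k+1}\le r_k\exp(-c\rho_k^{-2q}).$$

*Proof.* The first assertion follows from Lipschitz continuity and Assumption 2.3. Let $\bar y$ be the solution nearest to $y_k$. As in the usual projection argument [12], nonexpansiveness of $P_{\mathcal A}$ gives

$$\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2-\theta(2-\theta)\ell_k^2-2\theta\varphi_kH(\gamma_k)^T(\gamma_k-\bar y).$$

Both subtracted terms are nonnegative. If $q=2$, the first is at least $c\rho_k^{-4}\|y_k-\bar y\|^2$ by Lemma 3.1(iii).

If $q=1$, we use $\ell_k^2\ge\sigma\varphi_k\|s_k\|^2$ and strong monotonicity. The two terms together are at least

$$c\varphi_k\left(\|s_k\|^2+\|\gamma_k-\bar y\|^2\right)\ge c\rho_k^{-2}\|y_k-\bar y\|^2.$$

The inequality $1-x\le\exp(-x)$ completes the proof. □

**Theorem 3.4.** *For all $0<m\le L$, all weights, all $R\ge16\varepsilon$ and $q\in\{1,2\}$,*

$$N_q(R,\varepsilon)\le CI_q.$$

*Proof.* Lemmas 3.2 and 3.3 give $r_{k+2}\le r_k'$, where $r_k'=r_k\exp(-c\Phi(r_k)^{-q})$ and we may take $c\le1$. By (2.4), $\Phi\ge\Phi(r_k)/3$ on $[r_k',r_k]$. Hence

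$$\int_{r_{k+2}}^{r_k}\Phi(r)^q\frac{dr}{r}\ge\frac c9.$$

Suppose that iterations $0,\dots,N-1$ are completed. Then $r_k\ge h_k>\varepsilon$ for $k\le N-1$. Summing over the even $k\le N-3$ gives

$$\left\lfloor\frac{N-1}{2}\right\rfloor\le C\int_\varepsilon^{LR/m}\Phi(r)^q\frac{dr}{r}\le C\left(I_q+\Phi(R)^q\right).$$

Finally, integrating over $[R/2,R]$ and using (2.4) shows that $1\le\Phi(R)^q\le CI_q$. □

## 4. WORST-CASE EXAMPLES

In the lemmas of this section, all constants, including those in $O(\cdot)$, depend only on $t,\mu,\sigma,\theta$. A large constant $K\ge5$ is chosen last, and the other constants do not depend on it. Set

$$\tau=\frac1{5\sqrt{\sigma+2}},\qquad M=\frac{180}{\mu\tau^2},\qquad W(r)=\frac{\tau r}{\sqrt{\Phi(r)}},\qquad W_k=W(h_k).$$

By (2.4), $W(r)$ is nondecreasing and $W(r)/r$ is nonincreasing.

We call iteration $k$ *trapped* if

$$\frac1M\le\frac{\rho_kW_k}{h_k}=\frac{\tau\rho_k}{\sqrt{\Phi_k}}\le\frac1{\sigma+2}. \tag{4.1}$$

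Our operators will have the following property for the trial steps $s=\alpha d_k$:

$$\lambda_k(s)\le2\ \text{ if }\|s\|\le W_k,\qquad \lambda_k(s)\ge M/4\ \text{ if }\|s\|\ge4W_k. \tag{4.2}$$

**Lemma 4.1.** *Let $H$ be monotone and Lipschitz, let $H_k^Td_k=-h_k^2$, and let $\Phi_k\ge K$. Put $c_0=\sigma\mu^2\tau^2$ and $C_0=\tau^2M^2/\sigma$.*

(i) *If (4.1) and (4.2) hold, then $\mu W_k\le\|s_k\|\le4W_k$ and*

$$c_0h_k^2/\Phi_k\le\varphi_k\|H(\gamma_k)\|^2\le\alpha_kh_k^2\le C_0h_k^2/\Phi_k.$$

(ii) *Iteration $k+1$ is trapped whenever*

$$\frac{h_k}2\le h_{k+1}\le h_k,\qquad \frac{\Phi_k}{90}\le|\beta_{k+1}|\le2\Phi_k,\qquad \frac{\mu W_k}2\le\|Q_{k+1}s_k\|\le4W_k.$$

*Proof.* (i) By (3.1), trial steps of length at most $W_k$ pass the test, and those of length at least $4W_k$ fail. The first trial has length at least $th_k$, which exceeds $W_k$ for large $K$. This proves the bounds on $\|s_k\|$. The remaining inequalities follow from Lemma 3.1(i), (ii) and (4.1).

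(ii) By (2.2), for large $K$,

$$\frac{\mu\tau}{180}\sqrt{\Phi_k}\le\rho_{k+1}\le1+16\tau\sqrt{\Phi_k}\le17\tau\sqrt{\Phi_k}.$$

Also $\Phi_k/2\le\Phi_{k+1}\le\Phi_k$. Hence $\tau\rho_{k+1}/\sqrt{\Phi_{k+1}}$ lies between $\mu\tau^2/180=1/M$ and $25\tau^2=1/(\sigma+2)$. □

Kirszbraun's theorem [5] states that a Lipschitz map from a subset of $\mathbf R^n$ into $\mathbf R^n$ extends to $\mathbf R^n$ with the same constant. The following consequence is standard; see [11] for operator interpolation of this kind.

**Lemma 4.2.** *An $m'$-strongly monotone, $L'$-Lipschitz map $H$ on a subset of $\mathbf R^n$ has an extension to $\mathbf R^n$ that is $(m'/2)$-strongly monotone and $(2L'^2/m')$-Lipschitz.*

*Proof.* The map $I-(m'/L'^2)H$ is Lipschitz with constant $\sqrt{1-m'^2/L'^2}\le1-m'^2/(2L'^2)$. Let $S$ be its Kirszbraun extension and take $(L'^2/m')(I-S)$. □

We call a run of Algorithm 1 *$q$-slow* if $h_0\le R$, $h_1\ge R/4$, and there is $J\ge1$ such that iterations $0,\dots,J-1$ are completed and

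$$0\le\log\frac{h_k}{h_{k+1}}\le\frac{C}{\Phi_k^{q}}\quad(1\le k<J),\qquad h_J\le2\varepsilon\ \text{ or }\ \Phi_J<K. \tag{4.3}$$

The next construction defines the operator as the run proceeds, in the manner of a resisting oracle [8].

**Lemma 4.3.** *There are constants $m_0,L_0>0$ such that, for all weights and all $R\ge16\varepsilon$ with $\Phi(R/4)\ge K$, some problem in $\mathcal P_1(m_0,L_0)$ with $\mathcal A=\mathbf R^2$ has a $1$-slow run.*

*Proof.* We first build the run from index $1$ onward, and then attach iteration $0$. To avoid cancellation between the two terms of $\beta_k$, we use

$$\max_{j\in\{1,2\}}|B-jA|\ge\frac{A+B}{5}\qquad(A,B\ge0). \tag{4.4}$$

This holds because $A+B=3(B-A)-2(B-2A)$.

*Step 1: a family of operators.* Put

$$m_1=\min\left\{1,\frac1{4\theta C_0}\right\},\qquad L_1=\max\left\{1+M,\frac4{\theta c_0}\right\},\qquad \kappa=\frac{m_1}{100L_1}.$$

A triple $(F,\psi,V)$ of continuous piecewise linear functions on $\mathbf R$ is *admissible* if the slopes of $F$ lie in $[m_1,L_1]$, the functions $\psi$ and $V$ are $\kappa$-Lipschitz, and $V>0$. For such a triple, define

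$$f(v,V)=v+M\operatorname{sgn}(v)(|v|-V)_+,$$

$$G(X,v)=\big(F(X),f(v,V(X))\big),\qquad T(X,v)=\big(X-\kappa|v|,\ v+\psi(X)\big).$$

The function $f$ has slopes in $[1,1+M]$ as a function of $v$, and it is $M$-Lipschitz in $V$. Since $M\kappa\le m_1/2$, the map $G$ is $(m_1/2)$-strongly monotone and $2L_1$-Lipschitz.

The map $T-I$ is $\kappa$-Lipschitz, so $T$ is a bijection. Moreover,

$$(G(z)-G(z'))^T(T(z)-T(z'))\ge(m_1/2-2\kappa L_1)\|z-z'\|^2.$$

It follows that $\widetilde H=G\circ T^{-1}$ is $(m_1/8)$-strongly monotone and $3L_1$-Lipschitz.

*Step 2: the run from index $1$.* We maintain an admissible triple and a trapped iteration of the form

$$y_k=(x_k,\psi(x_k)),\qquad F(x_k)=h_k,\qquad V(x_k)=W_k,\qquad d_k=h_k(-1,w_k). \tag{4.5}$$

In particular, $\widetilde H(y_k)=(h_k,0)$. Start with $x_1=0$, $h_1=R/4$, $F(X)=h_1+m_1X$, $\psi=0$ and $V=W_1$. Choose $w_1>0$ so that the upper bound in (4.1) is an equality. This is possible for large $K$, and $w_1=O(\sqrt{\Phi_1})$.

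Suppose that (4.5) holds with $h_k>2\varepsilon$ and $\Phi_k\ge K$. For large $K$, (4.1) gives $|w_k|\ge1/\kappa$. Every trial step $s=\alpha d_k$ then satisfies

$$-\kappa|s^{(2)}|\le s^{(1)}\le0.$$

Write $y_k+s=T(X,v)$. Then $X$ solves

$$X-\kappa\left|\psi(x_k)+s^{(2)}-\psi(X)\right|=x_k+s^{(1)}.$$

The left side is strictly increasing in $X$, and at $X=x_k$ it is at most the right side. Thus $X\ge x_k$. Consequently, admissible changes of the triple on $(-\infty,x_k)$ do not alter $\widetilde H$ at $y_k$ or on its search ray.

The point $T(x_k,s^{(2)})$ is within $\kappa\|s\|$ of $y_k+s$, and $\widetilde H$ has the value $(h_k,f(s^{(2)},W_k))$ there. Hence

$$\left|\lambda_k(s)-\frac{s^{(2)}f(s^{(2)},W_k)}{\|s\|^2}\right|\le3L_1\kappa\le0.03.$$

The fraction is at most $1$ if $\|s\|\le W_k$. Since $|s^{(2)}|\ge\frac34\|s\|$, it is at least $9/16+3M/8$ if $\|s\|\ge4W_k$. This proves (4.2).

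Now perform Steps 3 and 4 of Algorithm 1 with $\widetilde H$, and call the new point $y_{k+1}=(x_{k+1},\xi_{k+1})$. By Lemma 4.1(i),

$$\|\widetilde H(\gamma_k)-(h_k,0)\|\le12L_1W_k=O(K^{-1/2})h_k. \tag{4.6}$$

For large $K$, it follows that $\|\widetilde H(\gamma_k)\|>\varepsilon$ and that $\widetilde H^{(1)}(\gamma_k)/\|\widetilde H(\gamma_k)\|^2\in[1/(2h_k),2/h_k]$. Lemma 4.1(i) therefore gives

$$\frac{\theta c_0h_k}{2\Phi_k}\le x_k-x_{k+1}\le\frac{2\theta C_0h_k}{\Phi_k}. \tag{4.7}$$

We next choose the residual at $y_{k+1}$. Write $a=a(h_k)$ and $b=b(h_k)$. At least one of $b$ and $\sqrt a$ is at least $\Phi_k/3$, so $b+a/\Phi_k\ge\Phi_k/9$. By (4.4), some $\delta\in\{1/\Phi_k,2/\Phi_k\}$ satisfies

$$\Phi_k/45\le|b-\delta a|\le2\Phi_k.$$

Set $h_{k+1}=h_k/(1+\delta)$. On $[x_{k+1},x_k]$, redefine $(F,\psi,V)$ by linear interpolation to the values $(h_{k+1},\xi_{k+1},W_{k+1})$ at $x_{k+1}$. To the left of $x_{k+1}$, use the slopes $(m_1,0,0)$.

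The new triple is admissible for large $K$, for the following reasons.

- Since $h_k/(2\Phi_k)\le h_k-h_{k+1}\le2h_k/\Phi_k$, (4.7) puts the new slope of $F$ in $[m_1,L_1]$.
- The new slope of $\psi$ is $\widetilde H^{(2)}(\gamma_k)/\widetilde H^{(1)}(\gamma_k)$, which is $O(K^{-1/2})$ by (4.6).
- Since $0\le W_k-W_{k+1}\le(W_k/h_k)(h_k-h_{k+1})$, the new slope of $V$ is also $O(K^{-1/2})$.

By (2.3), $\beta_{k+1}=(b-\delta a)/(1+\delta)^2$, where $1\le(1+\delta)^2\le2$. Also $Q_{k+1}s_k=(0,s_k^{(2)})$. Thus (4.5) holds at index $k+1$, and this iteration is trapped by Lemma 4.1(ii).

Continue until the first index $J$ with $h_J\le2\varepsilon$ or $\Phi_J<K$. It exists because $h_{k+1}\le h_k/(1+1/\Phi_1)$. Then (4.3) holds with $q=1$.

Record the values of the final $\widetilde H$ at $y_1,\dots,y_J$, and at $y_k+s_k$ and $y_k+s_k/\mu$ for $1\le k<J$. After division by $h_1$, each recorded pair (point, value) is within $O(K^{-1/2})$ of a pair

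$$\big((-u,0),\ (1-\chi u,0)\big),\qquad \chi\in[m_1,L_1],\quad 0\le\chi u\le1. \tag{4.8}$$

To see this, take $u=-x_k/h_1\le1/m_1$, and use the slope bounds above together with $\|s_k\|\le4W_k$.

*Step 3: iteration $0$.* Let $\alpha_0$ be the largest number $t\mu^i$, $i\ge0$, not exceeding $\min\{1/(10\sigma),\theta/(3L_1)\}$. Put $g=2/(m_1\alpha_0\theta)$. By (4.4), choose $j\in\{1,2\}$ with $|\omega_2-j\omega_1|\ge(\omega_1+\omega_2)/5$. For a parameter $\eta\in[-1,1]$, prescribe three more points and values:

$$\begin{aligned}
y_0&=\tfrac12\theta\alpha_0(1+j+\eta)h_1(1,1), & H_0&=h_1(1+j,\eta),\\
\gamma_0&=y_0-\alpha_0H_0, & H(\gamma_0)&=h_1(1,1),\\
\gamma_0'&=y_0-(\alpha_0/\mu)H_0, & H(\gamma_0')&=h_1(0,g).
\end{aligned}$$

With the step size $\alpha_0$, these data give $y_1=0$ and $d_1=h_1(-1,-\beta_1\alpha_0\eta)$. Since $h_1\le h_0\le\sqrt{10}\,h_1\le R$ and $a+b\ge\Phi-2$,

$$|\beta_1|=\frac{|\omega_2-j\omega_1|h_1^2}{\omega_3h_0+\omega_4h_0^2}\ge\frac{a(h_0)+b(h_0)}{50}\ge\frac{\Phi_1}{100}.$$

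The function $\eta\mapsto-\beta_1\alpha_0\eta$ is continuous and odd. For large $K$ it therefore takes the value $w_1$ at some $\eta=O(K^{-1/2})$. Fix this $\eta$.

The step size $\alpha_0$ passes (2.5), because $1+j+\eta\ge1\ge\sigma\alpha_0h_0^2/h_1^2$. The step size $\alpha_0/\mu$ fails for large $K$, because $g\eta=O(K^{-1/2})$. Neither stopping test is met at index $0$.

*Step 4: one operator for all the data.* We estimate the products $(H(z)-H(z'))^T(z-z')$ that involve a new point. Divide all points and values by $h_1$. First set $\eta=0$ and replace the old pairs by (4.8). With $p=\alpha_0(1+j)/2$, the new points become

$$p(\theta,\theta),\qquad p(\theta-2,\theta),\qquad p(\theta-2/\mu,\theta).$$

Their three mutual products are $2pj$, $2p(1/\mu-1)$ and $2p(1+j)/\mu$. Their products with a pair (4.8) are, respectively,

$$\begin{aligned}
(j+\chi u)(p\theta+u)&\ge p\theta,\\
\chi u\big(u-p(2-\theta)\big)+p\theta&\ge p\theta-L_1p^2\ge p\theta/2,\\
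(\chi u-1)\big(u+p(\theta-2/\mu)\big)+gp\theta&\ge-1/m_1+2/m_1\ge1.
\end{aligned}$$

All normalized points and values are bounded by a constant. Restoring the perturbations of size $O(K^{-1/2})$ therefore leaves all these products above a positive constant when $K$ is large. By the Cauchy–Schwarz inequality, the corresponding distances are also bounded below.

Hence the pairs involving a new point satisfy strong monotonicity and Lipschitz inequalities with fixed constants. The other pairs do so by Step 1. Lemma 4.2 extends the data to an operator $H$ on $\mathbf R^2$ with fixed constants $m_0,L_0$. It has a zero because it is strongly monotone and Lipschitz.

For a monotone operator, failure of (2.5) at one step size implies failure at every larger one. The recorded values therefore force Algorithm 1, applied to $H$ from $y_0$, to reproduce the constructed run. □

The second construction uses the same trap. Its residual is normal to the feasible set, so the projection removes most of each step.

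**Lemma 4.4.** *There are constants $m_0,L_0>0$ such that, for all weights with $\omega_1\le\omega_2$ and all $R\ge16\varepsilon$ with $\Phi(R/4)\ge K$, some problem in $\mathcal P_2(m_0,L_0)$ with $\mathcal A=\mathbf R^3_+$ has a $2$-slow run.*

*Proof.* Here $a\le b$, so $\Phi\le3b$ wherever $\Phi\ge3$. If $\Phi_k\ge K$, then (2.3) gives

$$h_{k+1}\le h_k,\quad\|H_{k+1}-H_k\|\le\frac{h_k}4\quad\Longrightarrow\quad\frac{\Phi_k}8\le\beta_{k+1}\le2\Phi_k. \tag{4.9}$$

*Step 1: the operator.* Put $\nu=1/(16t)$, $x_0=R/(2\nu)$ and $e=(1,1,-1)$. Write $y=(x,u,v)$. Let $\mathcal C$ be the closed convex hull of

$$\{(x,u,v):x>0,\ |v|\le W(\nu x)\},$$

and let $D=I-P_{\mathcal C}$. The map $D$ is monotone and nonexpansive, does not depend on $u$, and has zero second component. It satisfies

$$D(z)^T(z-z')\ge\|D(z)\|^2\qquad(z'\in\mathcal C). \tag{4.10}$$

Taking $z'=(x,u,0)$ shows that $D^{(3)}(x,u,v)\ge0$ when $x\ge0$ and $v>0$.

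For $\iota\in(0,1)$ and $\zeta\in[0,1]$, define

$$H(y)=\nu(-u,x,0)+B(y),\qquad B(y)=(0,0,v)+9MD(y)+\zeta\big(e^Ty-(1-\iota)x_0\big)_+e.$$

Put $L_B=4+9M$. Then $H$ is monotone and $(\nu+L_B)$-Lipschitz, and $H(0)=0$.

The three summands $B_i$ of $B$ satisfy $B_i(y)^Ty\ge\|B_i(y)\|^2/l_i$ with $(l_1,l_2,l_3)=(1,9M,3)$. Hence $H(y)^Ty\ge\max\{v^2,\|B(y)\|^2/L_B\}$. Since $\nu\|(x,u)\|\le\|H(y)\|+\|B(y)\|$, we obtain

$$\|y\|\le\nu^{-1}\|H(y)\|+\left(1+\nu^{-1}\sqrt{L_B}\right)\sqrt{\|H(y)\|\,\|y\|}.$$

Thus $\|H(y)\|\ge c\|y\|$. The problem belongs to $\mathcal P_2(m_0,L_0)$ with constants independent of $\iota$ and $\zeta$, and its only solution is $0$.

Let $\bar\alpha$ be the largest number $t\mu^i$, $i\ge0$, with $\sigma\bar\alpha<1$. By Lemma 3.3 and $\rho_0=1$, we can fix a constant $\iota\in(0,\nu\bar\alpha]$ so small that $\|y_1\|\le(1-\iota)\|y_0\|$ for every $\zeta\in[0,1]$. Finally, set

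$$\eta=W(R/2)/\bar\alpha=O(K^{-1/2})R,\qquad \zeta=\eta/(\iota x_0)=O(K^{-1/2}).$$

*Step 2: iteration $0$.* Start at $y_0=(x_0,0,0)$. Then $H_0=(0,R/2,0)+\eta e$, and $R/2\le h_0\le R$ for large $K$. Every trial step satisfies

$$0<\lambda_0(s)\le(1+18M)\eta^2/h_0^2+3\zeta=O(K^{-1/2}).$$

By (3.1), $\alpha_0=\bar\alpha$ for large $K$.

We have $e^T\gamma_0\le(1-\nu\bar\alpha)x_0$, so the last summand of $B$ vanishes at $\gamma_0$. The point $\gamma_0$ has positive first and third coordinates and a negative second coordinate. Hence $\gamma_0\notin\mathcal A$, and the last two components of $H(\gamma_0)$ are positive.

It follows that $y_1=(x_1,0,0)$ with $0\le x_1\le(1-\iota)x_0$, and $H_1=(0,\nu x_1,0)$. Since $x_0-x_1\le\theta\|s_0\|\le2th_0$,

$$\|H_1-H_0\|\le h_0/8+\sqrt3\,\eta\le h_0/4,\qquad R/4\le h_1\le h_0.$$

Moreover, $Q_1s_0=W(R/2)(-1,0,1)$, whose norm lies in $[W_0/\sqrt2,\sqrt2W_0]$. By (4.9) and Lemma 4.1(ii), iteration $1$ is trapped. It has the form

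$$y_k=(x_k,0,0),\quad 0<x_k\le(1-\iota)x_0,\quad H_k=(0,h_k,0),\quad d_k=h_k(-w_k,-1,w_k), \tag{4.11}$$

with $h_k=\nu x_k$ and $w_k>0$.

*Step 3: the later iterations.* Suppose that iteration $k$ is trapped and has the form (4.11), with $h_k>2\varepsilon$ and $\Phi_k\ge K$. A trial step is $s=(-p,-p/w_k,p)$ with $p>0$. For large $K$, (4.1) gives $0.7\|s\|\le p\le\|s\|/\sqrt2$. Also $W_k/x_k=O(K^{-1/2})$. The last summand of $B$ vanishes on the whole search ray, so

$$\lambda_k(s)\|s\|^2=p^2+9MD(y_k+s)^Ts.$$

If $\|s\|\le W_k$, then $W(\nu(x_k-p))\ge(1-p/x_k)W_k\ge p$ for large $K$. Thus $y_k+s\in\mathcal C$ and $\lambda_k(s)\le1$.

Suppose instead that $\|s\|\ge4W_k$. The monotonicity properties of $W$ give

$$\mathcal C\subseteq\{(x,u,v):v\le W_k(1+x/x_k)\}.$$

The point $y_k+s$ violates this inequality by at least $p-2W_k\ge\|s\|/5$. Hence $\|D(y_k+s)\|\ge\|s\|/6$ for large $K$. Applying (4.10) with $z'=y_k$ gives $\lambda_k(s)\ge M/4$. So (4.2) holds, and Lemma 4.1(i) applies.

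As in Step 2, $\gamma_k\notin\mathcal A$ and the last two components of $H(\gamma_k)$ are positive, so $y_{k+1}=(x_{k+1},0,0)$. Since $H^{(2)}(\gamma_k)\ge h_k/2$, Lemma 4.1(i) gives $\varphi_k\le4C_0/\Phi_k$.

Apply (4.10) at $\gamma_k$ with $z'=0$ and with $z'=2y_k$. Together with $\|D(\gamma_k)\|\le\|s_k\|$, this gives

$$|D^{(1)}(\gamma_k)|\,x_k\le D(\gamma_k)^Ts_k\le\|s_k\|^2\le16W_k^2.$$

Therefore

$$|H^{(1)}(\gamma_k)|\le\nu\alpha_kh_k+144MW_k^2/x_k\le Ch_k/\Phi_k.$$

Lemma 3.3 gives $x_{k+1}\le x_k$, and so

$$0\le h_k-h_{k+1}\le\nu\theta\varphi_k|H^{(1)}(\gamma_k)|\le Ch_k/\Phi_k^2.$$

For large $K$, (4.9) applies. The vector $Q_{k+1}s_k$ is a positive multiple of $(-1,0,1)$, with norm between $\|s_k\|/2$ and $\|s_k\|$. Thus iteration $k+1$ has the form (4.11), and it is trapped by Lemma 4.1(ii).

The induction continues until $h_J\le2\varepsilon$ or $\Phi_J<K$, which must occur by Theorem 3.4. This proves (4.3) with $q=2$. □

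**Theorem 4.5.** *There are $0<m_0\le L_0$, depending only on $t,\mu,\sigma,\theta$, with the following property. Let $0<m\le m_0$, $L\ge L_0$ and $R\ge16\varepsilon$.*

(i) *For all weights,*

$$cI_1\le N_1(R,\varepsilon)\le CI_1.$$

*The lower bound holds already with $\mathcal A=\mathbf R^n$, for each $n\ge2$.*

(ii) *For all weights with $\omega_1\le\omega_2$,*

$$cI_2\le N_2(R,\varepsilon)\le CI_2.$$

*The lower bound holds already with $\mathcal A=\mathbf R^n_+$, for each $n\ge3$.*

*The positive constants $c,C$ depend only on $t,\mu,\sigma,\theta,m,L$.*

*Proof.* The upper bounds are Theorem 3.4. Fix $K$ large enough for the preceding lemmas. Choose $m_0,L_0$ that serve Lemmas 4.3 and 4.4, with both $1$ and $\nu=1/(16t)$ in $[m_0,L_0]$.

First take $H(y)=\nu y$ and $h_0=R$, with $\mathcal A=\mathbf R^n$ or $\mathbf R^n_+$. All vectors are collinear, so $d_k=-H_k$ and $y_{k+1}=(1-\theta\nu\alpha_k)y_k$. Both $h_{k+1}$ and $\|H(\gamma_k)\|$ are at least $7h_k/8$. The stopping index $N$ thus satisfies $(7/8)^{N+1}R\le\varepsilon$. Since $R\ge16\varepsilon$,

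$$N_q(R,\varepsilon)\ge\log(R/\varepsilon). \tag{4.12}$$

By (2.4), the part of $I_q$ over $[\varepsilon,2\varepsilon]$ is at most the part over $[2\varepsilon,4\varepsilon]$. The part over $[R/4,R]$ is at most $2\cdot8^q$ times the part over $[R/8,R/4]$. Hence

$$I_q\le C\int_{2\varepsilon}^{R/4}\Phi(r)^q\frac{dr}{r}.$$

If $\Phi(R/4)<K$, then (4.12) proves the lower bound. Otherwise take the $q$-slow run of Lemma 4.3 or 4.4. By (4.3), each interval $[h_{k+1},h_k]$ with $1\le k<J$ contributes at most a constant to the last integral. On the part of $[2\varepsilon,R/4]$ below $h_J$, if there is one, we have $\Phi<K$. Therefore

$$I_q\le C\left(J+K^q\log(R/\varepsilon)\right)\le CN_q(R,\varepsilon).$$

For larger $n$, take the direct sum with the identity and start the additional coordinates at zero. □

## 5. APPLICATION TO THE PRP, LS, FR AND CD INSTANCES

Throughout this section, $m\le m_0$, $L\ge L_0$ and $R\ge16\varepsilon$. Put $\Lambda=\log(R/\varepsilon)$. Table 1 follows by evaluating (1.3) and applying Theorems 3.4 and 4.5, together with $N_1\le N_2$.

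TABLE 1. Worst-case iteration counts for the instances as published in [7]

| Instance | $\Phi(r)$ | Strongly monotone | Global error bound |
|---|---|---|---|
| LS, CD | $2$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ |
| $\omega=(1,1,1,1)$ | at most $3$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ |
| PRP | $1+\sqrt r$ | $\Theta(\sqrt R+\Lambda)$ | $\Omega(\sqrt R+\Lambda)$ and $O(R+\Lambda)$ |
| FR | $1+r$ | $\Theta(R+\Lambda)$ | $\Theta(R^2+\Lambda)$ |

The experiments in [7] use $\omega=(1,1,1,1)$, which is in the fast regime.

**Corollary 5.1.** *For fixed weights, $N_1(R,\varepsilon)/\Lambda$ is bounded over all $R\ge16\varepsilon>0$ if and only if $\omega_4>0$ or $\omega_1=\omega_2=0$.*

*Proof.* The condition says exactly that $\Phi$ is bounded, in which case $I_1=O(\Lambda)$. If $\Phi$ is unbounded, take $R=16\varepsilon\to\infty$ and use $I_1\ge\Phi(\varepsilon)\Lambda$. □

**Corollary 5.2.** *If $\|H_{k-1}\|$ is replaced by $\|H_{k-1}\|^2$ in (1.2), then, uniformly in the weights,*

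$$N_1(R,\varepsilon)=\Theta\left(\left(1+\sqrt{\frac{\omega_1}{\omega_3+\omega_4}}+\frac{\omega_2}{\omega_3+\omega_4}\right)\log\frac R\varepsilon\right).$$

*Proof.* Apply Theorem 4.5(i) to the weights in Remark 2.1. For these weights $\Phi$ is constant. □

In large systems, a large initial residual arises even when all of its entries are moderate.

**Corollary 5.3.** *Fix $\varepsilon\le1/16$. Consider the unconstrained problems of $\mathcal P_1(m,L)$ in $\mathbf R^n$, started at points with $\|H_0\|_\infty\le1$. As $n\to\infty$, the worst-case iteration count is $\Theta(\log n)$ for LS and CD, $\Theta(n^{1/4})$ for the published PRP instance, and $\Theta(n^{1/2})$ for the published FR instance.*

*Proof.* The upper bounds follow from $h_0\le\sqrt n$. For the lower bounds, take the examples of Theorem 4.5(i) with $R=\sqrt n$. Algorithm 1 commutes with orthogonal changes of coordinates, so we may make $H_0$ parallel to $(1,\dots,1)$. □

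## 6. CONCLUSIONS

For a fixed, sufficiently wide class of strongly monotone Lipschitz equations, the integral $I_1$ gives the worst-case iteration count of HYBRIDSCG up to constant factors, for every choice of weights. On this class, the convergence theorem of [7] can be strengthened to a uniform logarithmic iteration bound exactly when $\omega_4>0$ or the CG term is absent. No choice of weights improves the worst-case order of the method without that term.

Under a global error bound, the count is of order $I_2$ when $\omega_1\le\omega_2$. We have not determined whether $I_2$ is sharp for all weights with $\omega_1>\omega_2$, which leaves one gap in Table 1. We have also not optimized $m_0$ and $L_0$, or determined the dependence of the bounds on $L/m$.
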